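# Approximating Robust Reachability in Simple Parametric Markov Decision Processes Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simple parametric Markov decision process (pMDP), some transitions are decided by coins whose biases are fixed but unknown. The robust value is the best probability of reaching a target that one randomised, history-dependent scheduler can guarantee for all biases in $[0,1]$. This paper shows that approximating the robust value within an additive error $\varepsilon$, with $1/\varepsilon$ given in unary, is PSPACE-complete. The upper bound allows cycles and vanishing transitions, and uses no discounting. If $\varepsilon$ and the number of parameters are both fixed, polynomial time suffices. We also determine how fast the $H$-step robust values converge. The error is $O(1/\log\log H)$ for every simple pMDP, and this rate is attained by a single pMDP with two parameters.

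## 1 Introduction

A controller for a stochastic system must often be designed before the system's probabilities are known. Parametric Markov decision processes (pMDPs) model this by labelling transitions with expressions over parameters. In a *simple* pMDP, each parameter is the bias of a coin, and the same coin may be tossed in many states. The biases do not change during a run, so a scheduler can learn them. Each toss, however, also moves the system, possibly irreversibly.

Winkler, Junges, Pérez and Katoen [22] studied the complexity of finding good parameter values; see also [14]. They also considered *robust reachability*: is there one scheduler that is good for all parameter values? Their results concern memoryless deterministic schedulers. They point out that this is a restriction, since robust schedulers generally need memory and randomisation [2].

This paper determines the complexity of approximating the robust value without that restriction. Two features make the problem difficult. There is a continuum of environments, and a scheduler may detect arbitrarily small differences between them. Moreover, a parameter may be zero, so a scheduler that waits for a rare event must at some point give up.

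We prove that approximation is PSPACE-complete for simple pMDPs over their full parameter space $[0,1]^k$, with the precision given in unary. The upper bound cannot be obtained by unfolding the model. Already for one fixed pMDP, coming within $\varepsilon$ of the robust value takes a number of steps that is doubly exponential in $1/\varepsilon$. We show that this rate is the worst possible. Table 1 summarises the results.

The upper bound rests on two observations. First, allowing a scheduler to undo each toss with probability $\eta$ improves its Bayesian value by at most $2n\eta$, where $n$ is the number of states. This holds for every prior, however small the transition probabilities are, and it lets us round the parameters to a grid. Second, the resulting belief MDP has exponentially long runs, but their expected length is polynomial in a suitable metric. This permits a parallel optimisation algorithm of polynomial depth.

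**Related work.** Arming et al. [1] compute parameter-independent schedulers by discretising the parameters and solving a POMDP. Multi-environment MDPs [16] have an explicit finite list of environments. Their value can be approximated in doubly exponential space [9]. Bordais and Raskin [6] improved this to exponential space, and to polynomial space for unary probabilities. Fijalkow et al. [12] extend approximability to a larger class of finite POMDPs. For a continuum of environments, Suilen and Pérez [20] study *discounted* robust MDPs over polytopes. They show that the exact threshold problem is undecidable and that the value can be approximated. None of these results bounds the complexity of the undiscounted problem studied here.

Lemma 9 is a Bayesian counterpart of perturbation bounds for known models, such as Solan's [19]. Its proof is a discrete form of Tanaka's local-time argument. We use Morris's approximate counters [15]. The route from multiplicative weights to polynomial space follows work such as [13]. Repairing an approximate flow by oblivious routing comes from transshipment algorithms [17, 18]. Our hardness proof stores choices in the scheduler's knowledge, as in [21]. The slowly converging example builds on the game of guessing the larger of two numbers [11].

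## 2 Preliminaries

We write $a^+=\max(a,0)$ and $\log=\log_2$. The *log-odds* of $x\in(0,1)$ is $\ln(x/(1-x))$. Distances between probability laws are total variation distances. Throughout, $1/\varepsilon\ge2$ is an integer. Unless stated otherwise, "polynomial" and "exponential" refer to the input size plus $1/\varepsilon$.

### 2.1 Parametric Markov models

**Definition 1 (Simple pMDP).** A *simple pMDP* $\mathcal M=(S,X,\mathit{Act},s_\iota,P)$ has finitely many states and actions, parameters $X=\{x_1,\dots,x_k\}$, and an initial state $s_\iota$. Every state has an enabled action. Each enabled pair $(s,a)$ is of one of two kinds:

- it is *constant*: $P(s,a,\cdot)$ is a rational distribution; or
- it *tosses* a parameter $x_i$: it leads to a state $s^1$ with probability $x_i$, and to a different state $s^0$ with probability $1-x_i$.

Let $n=|S|\ge2$ and $k\ge1$. Let $|\mathcal M|$ be the size of $\mathcal M$ with constants in binary. An *instantiation* $x\in[0,1]^k$ yields an MDP $\mathcal M[x]$. We fix a set $T$ of absorbing target states.

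A *scheduler* chooses actions using the history of states and actions, and private randomness. It is not told $x$. The *robust value* and its $H$-step version are
$$V=\sup_\sigma\inf_{x\in[0,1]^k}\Pr\nolimits^\sigma_{\mathcal M[x]}(\lozenge T),\qquad V_H=\sup_\sigma\inf_{x\in[0,1]^k}\Pr\nolimits^\sigma_{\mathcal M[x]}(\lozenge^{\le H}T).$$

The *discounted* model $\mathcal M^\lambda$ moves to a losing sink with probability $\lambda$ before each step from a non-target state. It is a simple pMDP with at most $2n+1$ states. We mark its values with a superscript $\lambda$. Its runs last at most $1/\lambda$ steps of $\mathcal M$ in expectation, so coupling the tosses gives
$$\bigl|\Pr\nolimits^\sigma_{\mathcal M^\lambda[x]}(\lozenge T)-\Pr\nolimits^\sigma_{\mathcal M^\lambda[x']}(\lozenge T)\bigr|\le\|x-x'\|_\infty/\lambda.\tag{1}$$

### 2.2 Bayesian values and streams

A *belief* is a finitely supported function $b\colon[0,1]^k\to\mathbb R_{\ge0}$. Its total mass is $|b|$. A *prior* is a belief of mass one. Put
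$$W(s,b)=\sup_\sigma\sum_x b(x)\Pr\nolimits^\sigma_{\mathcal M[x]}(s\to\lozenge T),\qquad W(b)=W(s_\iota,b).$$
As a function of $b$, this is monotone, positively homogeneous and subadditive. For every enabled action $a$,
$$W(s,b)\ge W(s,b')-|(b'-b)^+|,\qquad W(s,b)\ge\sum_{s'}W\bigl(s',\,b\cdot P(s,a,s')\bigr),\tag{2}$$
where products are pointwise. We also have
$$V\le W(\mu)\ \text{ for every prior }\mu,\qquad V^\lambda=\inf_\mu W^\lambda(\mu).\tag{3}$$
For the equality, apply the minimax theorem on a finite net of $[0,1]^k$, where the achievable payoff vectors form a convex set. Then refine the net and use (1).

It is convenient to draw all tosses in advance. Each parameter receives an infinite *stream* of bits, and its $j$-th toss reads the $j$-th bit. Every joint law of the $k$ streams has a *value*, the supremum over schedulers of the probability of reaching $T$. The values of two laws differ by at most their distance. A prior $\mu$ induces a mixture of i.i.d. streams, whose value is $W(\mu)$.

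The *$N$-sample* of a stream is its shortest prefix with at least $N$ ones and at least $N$ zeros. Let $N_1$ and $N_0$ be its numbers of ones and zeros.

**Lemma 2.** Consider an i.i.d. stream with bias $x\in(0,1)$ and log-odds $z$. Let $0<\rho,\gamma\le1$.

1. The $N$-sample has expected length at most $N/(x(1-x))$.
2. $\Pr(|\ln(N_1/N_0)-z|>\rho)\le64/(N\rho^2)$.
3. Changing $z$ by at most $\gamma$ changes the law of the $N$-sample by at most $4N\gamma$.

All proofs omitted from the main text are in Appendix A.

### 2.3 Algorithmic tools

**Lemma 3 (Multiplicative weights [3, Thm. 2.1]).** Let $I$ be finite and $R\ge\varepsilon^{-2}\ln|I|$. For $a_1,\dots,a_R\in[0,1]^I$, define distributions $\nu_t(i)\propto\prod_{t'<t}(1-\varepsilon a_{t'}(i))$. Then
$$\frac1R\sum_t\langle\nu_t,a_t\rangle\le\min_{i\in I}\frac1R\sum_ta_t(i)+2\varepsilon.$$

Call a computation *shallow* if it has polynomially many stages, each acting on an exponentially large array of rationals. A stage may perform, in parallel, arithmetic operations, iterated sums and products, comparisons, minima, and solutions of linear systems. These operations are in NC [8], and each stage multiplies bit lengths by at most an exponential factor. A shallow computation is therefore a uniform circuit of exponential size and polynomial depth. Its output bits can be computed in polynomial space [7].

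## 3 Problem landscape

The *approximation problem* is to compute a rational within $\varepsilon$ of $V$, given a simple pMDP, its targets, and $1/\varepsilon$ in unary.

**Theorem 4.** The approximation problem can be solved in polynomial space. It is PSPACE-hard for some fixed $\varepsilon>0$, even for simple pMDPs that are acyclic apart from absorbing states.

**Theorem 5.**

1. There is an absolute constant $c$ such that every simple pMDP satisfies $V-V_H\le\varepsilon$ whenever $\log H\ge|\mathcal M|\cdot n^{ck/\varepsilon}$. In particular, $V-V_H=O(1/\log\log H)$ for each fixed simple pMDP.
2. There is a simple pMDP with two parameters such that $V-V_H\ge1/(8\log\log H+16)$ for all $H\ge4$.

**Theorem 6.** For fixed $k$ and fixed $\varepsilon$, the approximation problem can be solved in polynomial time.

| Schedulers and question | Fixed # parameters | Arbitrary # parameters |
|---|---|---|
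| Memoryless deterministic, strict threshold [22] | NP-complete | NP-hard, coNP-hard, in PSPACE |
| General, approximation | in P for fixed $\varepsilon$ (Thm. 6) | PSPACE-complete (Thm. 4) |

*Table 1: Robust reachability in simple pMDPs over $[0,1]^k$.*

The encoding of concurrent reachability games in [22] turns the value of such a game into a robust value. For those games, finite-horizon values converge at a polynomial rate, as a consequence of [5]. Theorem 5 shows how differently models with shared parameters can behave.

## 4 Fixing a finite set of instantiations

Let $G_\gamma$ consist of $0$, $1$, and all numbers whose odds $x/(1-x)$ are an integer power of $1+\gamma$. For $\gamma\le1$, consecutive log-odds differ by an amount between $\gamma/2$ and $\gamma$. Put
$$\Gamma_\theta=G_\gamma\cap\bigl([\theta,1-\theta]\cup\{0,1\}\bigr),\qquad E_\theta=\Gamma_\theta^{\,k}.$$
This section proves the following theorem.

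**Theorem 7.** One can choose an integer $1/\gamma$, polynomial in $n$, $k$ and $1/\varepsilon$, and a power of two $1/\theta$ with $\log(1/\theta)\le|\mathcal M|\cdot n^{O(k/\varepsilon)}$, such that for $\lambda=\theta^{n+2}$,
$$V\le\min_{\nu\text{ prior on }E_\theta}W(\nu)\le V^\lambda+6\varepsilon\le V+6\varepsilon.$$

**Deleting tosses.** The success probability of a fixed scheduler can change drastically when a parameter is rounded. We therefore compare optimal values, by turning one stream into another through occasional deletions.

**Definition 8 (Filter).** An *$\eta$-filter* is a randomised procedure that reads a stream and keeps or deletes each bit. Given its earlier random choices and the bits read, including the current one, it deletes with probability at most $\eta$.

**Lemma 9.** Let $n\eta\le1/2$. Draw streams according to a prior $\mu$, and pass them through independent $\eta$-filters. The resulting law has value at most $W(\mu)+2n\eta$.

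*Proof.* Fix a scheduler for the filtered streams. Regard a deleted bit as a step that leaves the state unchanged, after which the action is repeated. Let $s_t$ be the state at time $t$, and let $s'_t$ be the successor proposed at that step. Thus $s_{t+1}=s'_t$ unless the bit is deleted.

Let $b_t$ be the posterior given the whole past, including deleted bits and the random choices made so far. Put $w_t(r)=W(r,b_t)$. Condition on the past and the chosen action. By (2) and by subadditivity, respectively,
$$\mathbb E\,w_{t+1}(s'_t)\le w_t(s_t),\qquad\mathbb E\,w_{t+1}(r)\ge w_t(r)\quad(r\in S).$$
Define
$$\Phi_t(s)=w_t(s)-2\eta\sum_{r\in S}\bigl(w_t(r)-w_t(s)\bigr)^+,\qquad\Delta=\bigl(w_{t+1}(s_t)-w_{t+1}(s'_t)\bigr)^+.$$
Jensen's inequality gives, for every $r$,
$$\mathbb E\bigl(w_{t+1}(r)-w_{t+1}(s'_t)\bigr)^+\ge\bigl(w_t(r)-w_t(s_t)\bigr)^+.$$
For $r=s_t$, the left side is $\mathbb E\Delta$ and the right side is zero. Hence
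$$\mathbb E\,\Phi_{t+1}(s'_t)\le\Phi_t(s_t)-2\eta\,\mathbb E\Delta.$$

Now $\Phi_{t+1}(s)$ is a nondecreasing function of $w_{t+1}(s)$ with Lipschitz constant $1+2n\eta\le2$. A deletion therefore gains at most $2\Delta$, and it has conditional probability at most $\eta$. So $\Phi_t(s_t)$ is a supermartingale. It starts at or below $W(\mu)$, equals $1$ on $T$, and is always at least $-2n\eta$. The claim follows. ∎

**Rounding priors.** One filter can round every bias, without knowing which bias it is reading.

**Lemma 10.** For $\eta,\beta\in(0,1)$ there are an integer $1/\gamma$, polynomial in $1/\eta$ and $1/\beta$, and an $\eta$-filter with the following property. On an i.i.d. stream of any bias in $[0,1]$, its output is within distance $\beta$ of a finite mixture of i.i.d. streams with biases in $G_\gamma$.

From now on, fix $\gamma$ by taking $\eta=\varepsilon/(4(2n+1))$ and $\beta=\varepsilon/(2k)$.

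**Corollary 11.** For every $\lambda$ and every prior $\mu$, there is a prior $\mu'$ on $G_\gamma^k$ with $W^\lambda(\mu')\le W^\lambda(\mu)+\varepsilon$.

*Proof.* Filter the $k$ streams independently. Their joint law is within $k\beta$ of the law induced by some prior $\mu'$ on $G_\gamma^k$. Apply Lemma 9 to $\mathcal M^\lambda$. ∎

**Cutting off the grid.** The grid still accumulates at $0$ and $1$. Once it is cut off, a small discount is harmless.

**Lemma 12.** One can choose a power of two $1/\theta_0\ge1/\varepsilon$, with $\log(1/\theta_0)=O(|\mathcal M|+\log(1/\varepsilon))$, such that the following holds. For all $\theta\le\theta_0$, all priors $\mu$ on $E_\theta$, and $\lambda=\theta^{n+2}$, we have $W(\mu)\le W^\lambda(\mu)+3\varepsilon$.

*Proof of Theorem 7.* Put $L=k/\varepsilon$, $\theta_{j+1}=\theta_j^{n+3}$ and $\lambda_j=\theta_j^{n+2}$. Take $\theta=\theta_L$, so that $\lambda=\lambda_L$. Only the middle inequality needs proof.

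Let $\mu$ be any prior, and take $\mu'$ from Corollary 11. Say that $x$ *meets* $j$ if $\min(x_i,1-x_i)\in[\theta_{j+1},\theta_j)$ for some $i$. Each $x$ meets at most $k$ indices. Hence some $j<L$ is met with $\mu'$-probability at most $\varepsilon$.

Move every coordinate at distance less than $\theta_j$ from $0$ or $1$ to that endpoint. This turns $\mu'$ into a prior $\mu''$ on $E_{\theta_j}\subseteq E_\theta$. A point that does not meet $j$ moves by at most $\theta_{j+1}\le\varepsilon\lambda_j$. By Lemma 12, (1), and $\lambda_j\ge\lambda$,
$$W(\mu'')\le W^{\lambda_j}(\mu'')+3\varepsilon\le W^{\lambda_j}(\mu')+5\varepsilon\le W^\lambda(\mu')+5\varepsilon\le W^\lambda(\mu)+6\varepsilon.$$
Take the infimum over $\mu$ and use (3). ∎

## 5 The horizon of robust schedulers

*Proof of Theorem 5(1).* We have $V^\lambda\le V_H+(1-\lambda)^H$. For $H\ge1/(\lambda\varepsilon)$, Theorem 7 gives $V\le V_H+7\varepsilon$. Rescale $\varepsilon$. ∎

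**A slowly converging pMDP.** There are two parameters, and we put $c=2^{-10}$. A visible fair coin assigns one parameter to the scheduler. Call its value $u$ and the other value $v$. The scheduler may toss $u$ as often as it likes. It then makes one of two choices.

- *Quit.* The parameter $u$ is tossed once. A one loses, and a zero wins with probability $1/2$.
- *Bet.* A race is run: a fair coin repeatedly selects $u$ or $v$ to be tossed, until a one appears. If it comes from $v$, the scheduler wins. Otherwise a second race is run, between an event of probability $cu^3$, which wins, and a one from $v$, which loses.

The event of probability $cu^3$ consists of a constant transition and three tosses, so the model is simple. Quitting wins with probability $(1-u)/2$. Betting wins with probability
$$\mathrm{bet}(u,v)=\frac v{u+v}+\frac u{u+v}\cdot\frac{cu^3}{cu^3+v},\qquad\mathrm{bet}(0,0)=0.$$

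*Proof of Theorem 5(2).* We first show $V=1/2$. The instantiation $(0,0)$ gives $V\le1/2$.

Let $\sigma_t$ toss its parameter $t$ times, bet if it sees a one, and quit otherwise. Call a value *large* if it is at least $t^{-1/2}$, and *small* if it is at most $t^{-2}$. As $t\to\infty$, the scheduler bets on large values and quits on small ones, with probability tending to one uniformly. There are three cases.

- If both values are large, then $\mathrm{bet}(u,v)+\mathrm{bet}(v,u)\ge1$.
- If $u$ is small, then quitting yields $1/2-o(1)$.
- If $u$ is large and $v$ is small, then $\mathrm{bet}(u,v)=1-o(1)$.

So $\sigma_t$ achieves $1/2-o(1)$ unless a parameter lies in $(t^{-2},t^{-1/2})$. These intervals are disjoint for $t,t^4,t^{16},\dots$. Mixing uniformly over $m$ of the corresponding schedulers guarantees $(1-2/m)(1/2-o(1))$. Hence $V=1/2$.

Now suppose a scheduler guarantees $1/2+d$ within $H$ steps. Let $f(u)$ be its probability of betting within $H$ steps when its own parameter has value $u$, averaged over the two assignments. Coupling gives $|f(u)-f(0)|\le Hu$.

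Put $u_0=1$, $u_1=2^{-5}$, and $u_{j+1}=u_j^2$ for $j\ge1$. Let $e_j=\mathrm{bet}(u_j,u_{j+1})$. From $\mathrm{bet}(u,v)\le v/u+cu^3/v$ we get $\sum_je_j\le1/8$. The instantiations $(0,0)$ and $(1,1)$ give
$$2d\le-f(0),\qquad2d\le f(1)-1+c.$$
Averaging over $(u_j,u_{j+1})$ and $(u_{j+1},u_j)$ gives
$$\tfrac12+d\le\tfrac12\Bigl(e_j+\tfrac{1-f(u_j)}2+f(u_{j+1})+\tfrac{1-f(u_{j+1})}2\Bigr),$$
that is, $4d\le f(u_{j+1})-f(u_j)+2e_j$.

Take $m=\lceil\log\log H\rceil$, so that $Hu_m\le1/8$. Adding the two endpoint inequalities and those for $j<m$ yields
$$4(m+1)d\le f(u_m)-f(0)-1+c+\tfrac14\le-\tfrac12.$$
Thus $d\le-1/(8\log\log H+16)$. ∎

## 6 The complexity of robust reachability

### 6.1 Lower bound

In MAX SSAT, the variables of a CNF formula are set in order, each either by a player or by a fair coin. Let $\mathit{opt}$ be the largest expected fraction of satisfied clauses. Approximating $\mathit{opt}$ within some constant factor is PSPACE-hard [10]. Since $\mathit{opt}\ge1/2$, the same holds for some constant additive error.

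*Proof of hardness in Theorem 4.* Introduce a parameter $x_\ell$ for each literal $\ell$. For each variable in turn, the scheduler or a fair coin selects one of its two literals $\ell$. Then $x_\ell$ is tossed once, and both outcomes lead on to the next variable. Finally, a uniformly random clause is drawn. The scheduler names a literal $\ell$ of that clause and a bit. It wins if this bit appears among $r$ further tosses of $x_\ell$.

Consider the scheduler that follows an optimal MAX SSAT strategy. If the clause contains a selected literal, it names that literal and the bit seen earlier. For bias $x$, this fails with probability $x(1-x)^r+(1-x)x^r\le2/r$. Otherwise it names a uniformly random bit, and wins with probability at least $1/2$. So $V\ge(1+\mathit{opt})/2-2/r$.

Conversely, take the uniform prior on $\{0,1\}^X$. The parameters are independent of the fair coins, so the clause contains a selected literal with probability at most $\mathit{opt}$. If it contains none, the named parameter has never been tossed, and the scheduler wins with probability $1/2$. So $V\le(1+\mathit{opt})/2$. A sufficiently large constant $r$ completes the reduction. ∎

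### 6.2 Upper bound

Fix $\theta$ from Theorem 7 and put $E=E_\theta$. This set has exponential size. The main task is to compute the payoff vector of an approximate best response to a prior.

**Proposition 13.** Given a prior $\nu$ with support $E$, a shallow computation produces $a\in[0,1]^E$ such that
$$\langle\nu,a\rangle\ge W(\nu)-2\varepsilon,\qquad\langle\nu',a\rangle\le W(\nu')+\varepsilon\ \text{ for every prior }\nu'\text{ on }E.$$

*Proof of the upper bound in Theorem 4.* Run Lemma 3 with $I=E$, obtaining $a_t$ from $\nu_t$ by Proposition 13. There are polynomially many rounds, so the whole computation is shallow. Let $v=\min_x\frac1R\sum_ta_t(x)$.

Lemma 3 and (3) give $v\ge V-4\varepsilon$. For every prior $\nu'$ on $E$, we also have $v\le W(\nu')+\varepsilon$. Hence $v\le V+7\varepsilon$ by Theorem 7. Round $v$ to a multiple of $\varepsilon$, and rescale $\varepsilon$. ∎

The rest of the section proves Proposition 13.

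**Marked tosses.** A parameter may be tossed doubly exponentially often, so exact counts are too expensive. We give the scheduler a little extra information, chosen so that approximate counts determine the posterior exactly.

Fix $\kappa\in(0,1/2]$. In the *marked game*, the scheduler names a side and a rational rate $p\in(0,1]$ whenever it tosses a parameter. The outcome has its usual law, but the named side may carry a visible mark. If the bias is $x$ and side $0$ is named, a marked zero has probability
$$p-x\ \text{ if }x\le\kappa p,\qquad p(1-x)\ \text{ otherwise}.$$
Side $1$ is symmetric, with $x$ and $1-x$ exchanged.

Suppose that $x\le\kappa p$ or $p=1$. Then a one, a marked zero and an unmarked zero have probabilities $x$, $p-x$ and $1-p$. In particular, an unmarked zero carries no information about $x$.

Let $U(s,b)$ be the Bayesian value of the marked game. It has the properties of $W$ listed up to (2), where the sum in (2) may also distinguish marks.

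**Approximate counters.** Fix integers $N\le1/\delta$. Let $K_j=j$ for $j\le1/\delta$, and $K_{j+1}=(1+\delta)K_j$ from then on. Put $p_j=1/(K_{j+1}-K_j)$. Let $J$ be the least index with $K_J\ge1/(\theta\delta)$. Then $J=O(\delta^{-1}\log(1/\theta))$.

Each parameter has a counter $(j_1,j_0)$, initially $(0,0)$. The counter is *live* while $\min(j_1,j_0)<N$ and $\max(j_1,j_0)<J$. A live counter names side $0$ with rate $p_{j_0}$ if $j_1<N$, and side $1$ with rate $p_{j_1}$ otherwise. The named side increments its index only when marked. The other side, whose index $j$ has $p_j=1$, always increments its index.

A counter that is not live is *frozen* and no longer changes. Its *estimate* is $0$ if $j_0=J$, and otherwise $1$ if $j_1=J$. In the remaining case, it is the point of $\Gamma_\theta\setminus\{0,1\}$ whose log-odds is nearest to $\ln(K_{j_1}/K_{j_0})$.

A bias $x$ is *compatible* with a counter if all of the following hold:

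- $p_{j_0}=1$ or $x\le\kappa p_{j_0}$;
- $p_{j_1}=1$ or $1-x\le\kappa p_{j_1}$;
- if the counter is frozen, $x$ equals its estimate.

The next two lemmas hold for suitable polynomially bounded integers $N$, $1/\kappa$ and $1/\delta$.

**Lemma 14.** $U(s_\iota,\nu)\le W(\nu)+\varepsilon$ for every prior $\nu$ on $E$.

**Lemma 15.** For every bias $x\in\Gamma_\theta$, the counter ever becomes incompatible with $x$ with probability at most $\varepsilon/k$.

**A finite MDP.** Give the bias $x$ weight zero at an incompatible counter, and otherwise weight
$$\prod_{j<j_1}\Bigl(1-\frac{1-x}{p_j}\Bigr)\prod_{j<j_0}\Bigl(1-\frac x{p_j}\Bigr).$$
For a tuple $q$ of $k$ counters and $x\in E$, let $\Lambda_q(x)$ be the product of the $k$ weights. Compatibility with a counter implies compatibility with the live counters preceding it. Hence $\Lambda_q\ge0$, and incrementing a live counter can only decrease $\Lambda_q$. Put
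$$m_q=|\nu\Lambda_q|,\qquad b_q=\nu\Lambda_q/m_q.$$

The MDP $\mathcal N$ has a node set $Z$, consisting of a sink $\bot$ and all pairs $(s,q)$ with $m_q>0$. Its initial node $u_\iota$ has state $s_\iota$ and zero counters. Its targets are the nodes with $s\in T$.

Constant actions behave as in $\mathcal M$. Tosses of frozen parameters use the estimate as their bias. For a live toss with counter $(j_1,j_0)$, let $q^o$ result from incrementing $j_o$. For each $o\in\{0,1\}$, the toss leads
$$\text{to }(s^o,q^o)\text{ with probability }p_{j_o}\frac{m_{q^o}}{m_q},\qquad\text{to }(s^o,q)\text{ with probability }1-p_{j_o}.$$
The remaining probability goes to $\bot$.

For $g\in\mathbb R^E_{\ge0}$, define $f_g(s,q)=U(s,g\,b_q)$ and $f_g(\bot)=0$.

**Lemma 16.** The maximal reachability probability of $\mathcal N$ is at least $W(\nu)-\varepsilon$. No action of $\mathcal N$ increases $f_g$ in expectation. At a target node, $f_g(s,q)=\langle g,b_q\rangle$.

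*Proof.* Play the marked game with prior $\nu$, letting the counters name sides and rates. Stop in $\bot$ as soon as a counter is incompatible with the true bias.

Suppose the posterior is $b_q$, and a live parameter $x_i$ is tossed with side $0$ and rate $p=p_{j_0}$. The three outcomes give the beliefs $b_qx_i$, $b_q(p-x_i)$ and $b_q(1-p)$. Removing incompatible instantiations leaves
$$\frac{m_{q^1}}{m_q}\,b_{q^1},\qquad p\,\frac{m_{q^0}}{m_q}\,b_{q^0},\qquad(1-p)\,b_q.$$
Side $1$ is symmetric. Constant actions and frozen tosses do not change the posterior. By induction, the stopped game is $\mathcal N$.

An ordinary scheduler can ignore the marks, and by Lemma 15 it loses at most $\varepsilon$ through stopping. This proves the first claim. The second follows by multiplying the beliefs above by $g$, and using (2), monotonicity and homogeneity for $U$. The third is immediate. ∎

**Shortcuts.** A *shortcut* from node $u$ to node $v$ is a vector $c\in\mathbb R^E_{\ge0}$ such that
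$$f_g(u)\ge f_g(v)-\langle g,c\rangle\quad\text{for all }g\ge0.$$
Its *price* is $|c|$. Shortcuts compose by addition. We use three kinds.

First, $b_q$ is a shortcut from any node to $(s,q)$, and $0$ is a shortcut to $\bot$. Second, by (2), $(b_{q'}-b_q)^+$ is a shortcut from $(s,q)$ to $(s,q')$.

The third kind changes the state and keeps $q$. Consider the following *travel moves* on $S$:

- take a constant action or a frozen toss, at cost $0$;
- force any toss of $x_i$ to its outcome $0$ at cost $b_qx_i$, or to its outcome $1$ at cost $b_q(1-x_i)$;
- jump to any state, at cost $b_q$.

The price of a move is the mass of its cost. Let $C_q(r,s)\le1$ be the least expected total price of travelling from $r$ to $s$ in finite expected time. A memoryless deterministic policy attains it. To see this, add a positive amount to every price, apply [4], and let that amount tend to zero.

By (2), a travel move of cost $c$ increases $f_g(\cdot,q)$ in expectation by at most $\langle g,c\rangle$. The expected total cost of an optimal travel policy is therefore a shortcut from $(r,q)$ to $(s,q)$, of price $C_q(r,s)$.

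Now form a complete graph on $Z$ with these edge lengths:

- $|(b_{q'}-b_q)^+|$ between $(s,q)$ and $(s,q')$;
- $\max(C_q(r,s),C_q(s,r))$ between $(r,q)$ and $(s,q)$;
- $1$ for all other pairs.

Let $d_0\le1$ be its shortest-path distance. Adding shortcuts along a shortest path gives a shortcut $c(u,v)$ with $|c(u,v)|\le d_0(u,v)$. These objects have shallow computations: enumerate the travel policies, solve their linear systems, and find shortest paths by repeated squaring.

**Lemma 17.** Under every scheduler, the expected total $d_0$-length of a run of $\mathcal N$ is $O(n^3kN)$.

This bound is polynomial. In particular, it does not depend on $J$, on $\nu$, or on the constant probabilities of $\mathcal M$.

**From short runs to shallow computations.** Put $\tau=1/(2kJ+1)$, and let $d(u,v)=d_0(u,v)+\tau$ for $u\ne v$. This defines a metric with nonzero distances in $[\tau,2]$. For $z\in\mathbb R^{Z\times Z}$, write
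$$\partial z=\sum_{u,v}z_{uv}(\mathbf 1_u-\mathbf 1_v),\qquad\|z\|=\sum_{u,v}|z_{uv}|\,d(u,v).$$
The following is a simple form of oblivious routing; compare [17, 18].

**Lemma 18.** There is a linear map $\mathrm{Rt}\colon\mathbb R^Z\to\mathbb R^{Z\times Z}$, obtained by a shallow computation, such that $\partial\,\mathrm{Rt}(\varphi)=\varphi$ whenever the entries of $\varphi$ sum to zero, and
$$\|\mathrm{Rt}(\mathbf 1_u-\mathbf 1_v)\|\le\alpha\,d(u,v),\qquad1\le\alpha=O\bigl(\log|Z|\cdot\log(2/\tau)\bigr).$$

*Proof of Proposition 13.* A *phase* $e$ consists of a node $u_e=(s,q_e)$ and a memoryless deterministic scheduler of $\mathcal M$. It follows that scheduler in $\mathcal N$ until the counters change, $\bot$ is entered, or a target is reached. Let $r_e$ be the probability of reaching a target with unchanged counters. Let $P_e$ be the law of the final node, where this event and non-termination both count as $\bot$. Put
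$$\partial_e=\mathbf 1_{u_e}-P_e,\qquad\ell_e=r_e+\sum_vP_e(v)\,d(u_e,v)>0,\qquad\partial_\iota=\mathbf 1_{u_\iota}-\mathbf 1_\bot.$$
There are exponentially many phases, and their data are obtained from linear systems. Lemma 16 and optional stopping give
$$\langle f_g,\partial_e\rangle\ge r_e\langle g,b_{q_e}\rangle.\tag{4}$$

Take an optimal memoryless deterministic scheduler of $\mathcal N$. Each of its runs consists of at most $2kJ+1$ phases. Let $y^*_e$ be the probability that phase $e$ occurs. By Lemmas 16 and 17,
$$\sum_ey^*_e\partial_e=\partial_\iota,\qquad\sum_ey^*_er_e\ge W(\nu)-\varepsilon,\qquad\sum_ey^*_e\ell_e\le B$$
for an explicit $B=O(n^3kN)$. In the last bound, the rewards, the final move to $\bot$ and the terms $\tau$ each contribute at most one.

We maximise the concave function
$$F(y)=\sum_ey_er_e-\Bigl\|\mathrm{Rt}\Bigl(\partial_\iota-\sum_ey_e\partial_e\Bigr)\Bigr\|$$
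over the simplex $\{y\ge0:\sum_ey_e\ell_e\le B\}$. Note that $F(y^*)\ge W(\nu)-\varepsilon$.

The function $F$ is a minimum of affine functions, one for each choice of signs in the norm. The vertices of the simplex are $0$ and the points $(B/\ell_e)\mathbf 1_e$. At every vertex, Lemma 18 bounds each of these affine functions by $\alpha(B+2)$ in absolute value.

Apply Lemma 3 to the vertices, with accuracy of order $\varepsilon/(\alpha B)$. In each round, use the affine function that is tight at the current point, negated and rescaled to $[0,1]$. It is found by reading off signs. Each such function dominates $F$, and $F$ is concave. Hence, after polynomially many rounds, the average $y$ of the iterates satisfies $F(y)\ge F(y^*)-\varepsilon$.

Let $z=\mathrm{Rt}(\partial_\iota-\sum_ey_e\partial_e)$. Reverse its negative entries to make $z\ge0$; this changes neither $\partial z$ nor $\|z\|$. Put
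$$w=\sum_ey_er_e\,b_{q_e}-\sum_{u,v}z_{uv}\,c(u,v)\in\mathbb R^E.$$
The entries of $w$ sum to at least $F(y)\ge W(\nu)-2\varepsilon$. Pair the identity $\partial_\iota=\sum_ey_e\partial_e+\partial z$ with $f_g$. By (4) and the shortcut inequalities,
$$U(s_\iota,g\nu)=f_g(u_\iota)\ge\langle g,w\rangle\quad\text{for all }g\ge0.\tag{5}$$

Set $a(x)=w(x)^+/\nu(x)$. Then $\langle\nu,a\rangle\ge W(\nu)-2\varepsilon$. Given a prior $\nu'$ on $E$, use (5) with $g=\nu'/\nu$ where $w>0$, and $g=0$ elsewhere. Monotonicity and Lemma 14 give
$$\langle\nu',a\rangle\le U(s_\iota,\nu')\le W(\nu')+\varepsilon.$$
The first of these inequalities, applied to point masses, also shows $a\le1$. ∎

*Proof of Theorem 6.* For fixed $k$ and $\varepsilon$, both $E$ and $\mathcal N$ have polynomial size. Solve $\mathcal N$ by linear programming. In the proof above, we can then take $y=y^*$, which has polynomial support, and $z=0$. In the outer iteration, round each $a_t$ down to multiples of $\varepsilon$. This costs one more $\varepsilon$ and keeps all bit lengths polynomial. ∎

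## 7 Conclusions

For simple pMDPs over $[0,1]^k$, approximating the robust value with unrestricted schedulers is PSPACE-complete when the precision is given in unary. Cycles and vanishing transitions can force a doubly exponential horizon. They do not make the value harder to approximate than in acyclic models.

The proofs use that the parameters range independently, that the endpoints $0$ and $1$ are allowed, and that the scheduler maximises reachability. They do not cover general polynomial transitions, other parameter regions such as the open cube, or minimising reachability. The polynomial-space algorithm computes the value; it does not provide a polynomial-size scheduler.

## A Full proofs

### A.1 Preliminaries

#### Proof of Lemma 2

For (1), the expected times of the $N$-th one and of the $N$-th zero add up to $N/(x(1-x))$.

For (2), generate the ones and zeros by independent Poisson processes of rates $x$ and $1-x$. For a Poisson process $A$ of rate one, $A(t)/t$ is a reverse martingale. By Doob's inequality, $|A(t)/t-1|\le\rho/4$ for all $t\ge N/2$, except with probability $32/(N\rho^2)$. On this event, $A(t)\ge N$ implies $t>N/2$. So, except with probability $64/(N\rho^2)$, both counts are within a factor $1\pm\rho/4$ of rate times time when the sample ends. The logarithm of their ratio is then within $\rho$ of $z$.

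For (3), the new bias $x'$ satisfies $|x-x'|\le2\gamma\min(x,1-x)\le4\gamma x(1-x)$. Couple the two streams bit by bit, and apply (1) and Wald's identity. ∎

### A.2 Fixing a finite set of instantiations

#### Proof of Lemma 10

Choose
$$\rho=\frac{\eta\beta}{24},\qquad N=\Bigl\lceil\frac{384}{\beta\rho^2}\Bigr\rceil,\qquad\frac1\gamma=\Bigl\lceil\frac{12N}\beta\Bigr\rceil.$$
In this proof, biases are described by their log-odds, and $\lfloor y\rfloor$ denotes rounding down to the grid.

To *tilt* a bit by $\zeta\ge0$, delete it with probability $1-e^{-\zeta}$ if it is a zero. For $\zeta<0$, delete it with probability $1-e^\zeta$ if it is a one. This adds $\zeta$ to the log-odds of a kept bit. The deletion probability is at most $|\zeta|$.

**The filter.** The first stage draws $\zeta$ uniformly from $[-\eta/2,\eta/2]$ and tilts every bit by $\zeta$.

The second stage reads the surviving bits, and does not use $\zeta$. It passes on their $N$-sample $D$ unchanged. Let $I_D$ be the interval of radius $\rho$ around $\ln(N_1/N_0)$. Let $L_D(y)$ be the probability of $D$ at log-odds $y$. Let $\pi_D$ be the distribution on $I_D$ with density proportional to $L_D$. The filter draws $Y''$ from $\pi_D$.

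For each later bit, it computes predictive log-odds $\xi$, given the bits it has read. It does so under the hypothesis that the bits after $D$ are i.i.d., with log-odds drawn afresh from $\pi_D$. It then tilts the bit by $\lfloor Y''\rfloor-\xi$. If the hypothesis holds, the kept bits are i.i.d. with log-odds $\lfloor Y''\rfloor$.

We always have $\xi\in I_D$. The two stages together therefore delete with probability at most $\eta/2+2\rho+\gamma\le\eta$.

**Its output.** Constant streams remain constant, which settles the biases $0$ and $1$. Otherwise, let $z$ be the input log-odds. The first stage produces an i.i.d. stream whose log-odds $Y$ is uniform on $I=[z-\eta/2,z+\eta/2]$.

Given $D$, draw $Y'$ independently from $\pi_D$. On the set where $y,y'\in I\cap I_D$, the triple $(Y,D,Y')$ has density
$$\frac{L_D(y)\,L_D(y')}{\eta\int_{I_D}L_D},$$
which is symmetric in $y$ and $y'$. Outside this set, either $Y\notin I_D$, or $Y$ is within $2\rho$ of an endpoint of $I$. By Lemma 2, the laws of $(Y,D)$ and $(Y',D)$ are thus within
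$$\frac{64}{N\rho^2}+\frac{4\rho}\eta\le\frac\beta3.$$

We now make three replacements, each costing at most $\beta/3$.

1. Generate the bits after $D$ from $Y'$ instead of $Y$. The hypothesis of the second stage then holds. The output is $D$, followed by i.i.d. bits with log-odds $\lfloor Y''\rfloor$.
2. Replace $(Y'',D)$ by $(Y,D)$. The output is $D$, followed by i.i.d. bits with log-odds $\lfloor Y\rfloor$.
3. Generate $D$ from $\lfloor Y\rfloor$ instead of $Y$. By Lemma 2, this costs at most $4N\gamma$.

The result is an i.i.d. stream with log-odds $\lfloor Y\rfloor$, and $\lfloor Y\rfloor$ takes finitely many values. ∎

#### Proof of Lemma 12

Take $\theta_0$ no larger than any positive constant probability of $\mathcal M$.

A bias in $\Gamma_\theta$ can be identified from $m=\mathrm{poly}(n,k,1/\varepsilon)/\theta$ tosses, with error probability at most $\varepsilon/k$. Indeed, take $N$ polynomially large. If the $N$-sample is complete, return the grid point with log-odds nearest to $\ln(N_1/N_0)$. Otherwise return the majority bit. The error bound follows from Lemma 2 with $\rho=\gamma/5$, and from Markov's inequality.

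Suppose that each parameter is announced after its $m$-th toss. This can only increase the value. The resulting Bayesian problem is a finite MDP. Its states record $s$ and the *information*: the first at most $m$ outcomes of each parameter, and the announced values. Fix an optimal memoryless deterministic scheduler of this MDP.

The information changes at most $km$ times. A toss of an unannounced parameter always changes it. Every other positive transition probability is at least $\theta$. Consider a state from which $T$ is reachable in the induced chain. Within $n$ steps, with probability at least $\theta^n$, the chain reaches $T$ or changes the information. The expected time spent in such non-target states is therefore at most $(km+1)n\theta^{-n}$.

By Markov's inequality, stopping after $H=\lceil(km+1)n\theta^{-n}/\varepsilon\rceil$ steps loses at most $\varepsilon$. Replacing announcements by estimates loses at most another $\varepsilon$. Hence
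$$W^\lambda(\mu)\ge W(\mu)-2\varepsilon-\lambda H.$$
Finally, $\lambda H\le\theta\cdot\mathrm{poly}(n,k,1/\varepsilon)$. This is at most $\varepsilon$ for a $\theta_0$ of the stated size. ∎

### A.3 The complexity of robust reachability

#### Proof of Lemma 14 and Lemma 15

Call the marks *plain* if the named outcome is marked with probability $p$, regardless of the bias. For side $0$, plain and true marks differ only if $0<x\le\kappa p$ and $p<1$. In that case, the Kullback–Leibler divergence of one plain toss from one true toss is at most their $\chi^2$-divergence, which is
$$x^2(1-p)^2\Bigl(\frac1{p-x}+\frac1{1-p}\Bigr)\le\frac{3x^2}p\le6\kappa\,x(1-x).$$
Side $1$ is symmetric. By the chain rule and Lemma 2, using plain marks throughout one $N$-sample contributes divergence at most $6\kappa N$. This holds for adaptively chosen sides and rates.

**Lemma 14.** An ordinary scheduler imitates a scheduler of the marked game by generating the marks itself. For each parameter, it uses plain marks until the $N$-sample is complete. It then estimates the bias as the nearest grid point, and applies the true marking rule to that estimate. For the biases $0$ and $1$, plain marks are exact. By Pinsker's inequality and Lemma 2, the loss at any $x\in E$ is
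$$O\bigl(\sqrt{k\kappa N}+k/(N\gamma^2)\bigr).$$

**Lemma 15.** The biases $0$ and $1$ always remain compatible, so let $\theta\le x\le1-\theta$. Indices up to $N$ count exactly. The counter therefore freezes no later than the end of the $N$-sample, and switching to plain marks costs at most $\sqrt{3\kappa N}$.

Ignore the cap $J$, and let $(j_1,j_0)$ be the counter at the end of the sample. Each zero increases $K_{j_0}$ by one in expectation, with conditional variance $1/p_{j_0}-1\le\delta K_{j_0}$. Given the stream, the final $K_{j_0}$ thus has mean $N_0$ and variance at most $\delta N_0^2$. The same holds for ones.

Lemma 2 and Wald's identity give $\mathbb EN_0\le N/x$. Hence $xK_{j_0}<\kappa/\delta$, except with probability $N\delta/\kappa$. This inequality implies $j_0<J$. It also implies $x\le\kappa p_j$ for every $j\le j_0$ with $p_j<1$. The symmetric statements hold for $j_1$.

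By Lemma 2 and Chebyshev's inequality, $\ln(K_{j_1}/K_{j_0})$ is within $\gamma/5$ of the log-odds of $x$, except with probability $O(1/(N\gamma^2)+\delta/\gamma^2)$. In that case the estimate equals $x$. The total failure probability is
$$O\Bigl(\sqrt{\kappa N}+\frac{N\delta}\kappa+\frac1{N\gamma^2}+\frac\delta{\gamma^2}\Bigr).$$
Choosing first $N$, then $1/\kappa$, and then $1/\delta$ polynomially large proves both lemmas. ∎

#### Proof of Lemma 17

Write $(s_t,q_t)$ for the run before it enters $\bot$. One-step expectations are conditional on the past and the chosen action.

Call a step *exceptional* if it enters $\bot$, or if it is a live toss showing the side that was not named. A step of the second kind increments an index smaller than $N$. So a run has at most $2kN+1$ exceptional steps. If $\chi_t$ is the conditional probability that step $t$ is exceptional, then
$$\sum_t\mathbb E\chi_t\le2kN+1.$$
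Put $\omega_t=1-m_{q_{t+1}}/m_{q_t}$, with $\omega_t=1$ on entering $\bot$.

**Shadow moves.** We associate a travel move with each step. For a constant action or a frozen toss, it is the step itself. For a live toss, it forces the named side. Let $s'_t$ be the outcome of this *shadow move*. Then $s'_t=s_{t+1}$ unless the step is exceptional.

For a live toss of $x_i$ with side $0$ and rate $p$, the transition probabilities of $\mathcal N$ give
$$\chi_t=p\Bigl(1-\frac{m_{q^0}}{m_q}\Bigr)\ge|b_qx_i|.$$
Side $1$ is symmetric. So the shadow move has price at most $\chi_t$. The marked outcome contributes at most $\chi_t$ to $\mathbb E\omega_t$, and so do the exceptional outcomes. Hence $\mathbb E\omega_t\le2\chi_t$.

**Travel prices vary little.** Write $C_t=C_{q_t}$. Since $\Lambda$ decreases along the run,
$$(1-\omega_t)\,b_{q_{t+1}}\le b_{q_t}.$$
Travel moves available at $q_t$ remain available at $q_{t+1}$. It follows that $(1-\omega_t)C_{t+1}\le C_t$, and therefore $C_{t+1}\le C_t+\omega_t$ entrywise. Each entry lies in $[0,1]$, so its total decrease along a run is at most $1+\sum_t\omega_t$. The displayed inequality also gives $|(b_{q_{t+1}}-b_{q_t})^+|\le\omega_t$.

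**Backward prices.** Let $R_t=\mathbb E\,C_t(s'_t,s_t)$, and put $\Psi_t(s)=\sum_rC_t(s,r)\in[0,n]$. Set $\Psi=0$ in $\bot$. Starting a journey with the shadow move shows that
$$\mathbb E\,C_t(s'_t,r)\ge C_t(s_t,r)-\chi_t.$$
For $r=s_t$, the left side is $R_t$, while $C_t(s_t,r)=0$. Summing over $r$ yields
$$\mathbb E\,\Psi_t(s'_t)\ge\Psi_t(s_t)+R_t-n\chi_t.$$
Passing from $\Psi_t(s'_t)$ to $\Psi_{t+1}(s_{t+1})$ loses at most $n$ on an exceptional step. On any other step, it loses at most the sum of the decreases of the $n^2$ entries of $C_t$. Telescoping gives
$$\sum_t\mathbb ER_t\le n+2n\sum_t\mathbb E\chi_t+n^2\Bigl(1+\sum_t\mathbb E\omega_t\Bigr)=O(n^2kN).$$

**Forward prices.** To travel from $s_t$ to a state $r$, take the shadow move. If it does not lead to $r$, return to $s_t$ and start again. This shows
$$\Pr(s'_t=r)\,C_t(s_t,r)\le\chi_t+R_t.$$
Hence $\mathbb E\,C_t(s_t,s'_t)\le n(\chi_t+R_t)$.

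An exceptional step has length at most one. Every other step has length at most $C_t(s_t,s'_t)+C_t(s'_t,s_t)+\omega_t$. Summing the bounds gives $O(n^3kN)$. ∎

#### Proof of Lemma 18

Let $h=\lceil\log|Z|\rceil+1$. Let $\Delta_j=2^j\tau$ for $0\le j\le j^*=\lceil\log(1/\tau)\rceil$. For each node $u$, define distributions on $Z$ by
$$\pi_j^u(p)\propto\bigl(\Delta_j+d(u,p)\bigr)^{-h}.$$
They have two properties.

First, the mean of $d(u,p)$ under $\pi^u_j$ is at most $2\Delta_j$. Indeed, for $d(u,p)\ge\Delta_j$, comparison with the weight of $u$ itself gives
$$\pi_j^u(p)\,d(u,p)\le\Delta_j\Bigl(\frac{\Delta_j}{\Delta_j+d(u,p)}\Bigr)^{h-1}\le\frac{\Delta_j}{|Z|}.$$
Second, the triangle inequality gives
$$\pi_j^v(p)\ge\bigl(1+d(u,v)/\Delta_j\bigr)^{-2h}\,\pi_j^u(p).$$

Define $\mathrm{Rt}(\mathbf 1_u)$ as the sum of the following flows, and extend linearly:

- send $\pi_0^u(p)$ from $u$ to $p$;
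- for each $j<j^*$, send $\pi_j^u(p)\,\pi_{j+1}^u(p')$ from $p$ to $p'$;
- send $\pi_{j^*}^u(p)$ from $p$ to $\bot$.

Then $\partial\,\mathrm{Rt}(\mathbf 1_u)=\mathbf 1_u-\mathbf 1_\bot$, which gives the first claim.

Now compare the flows of $u\ne v$. Their initial parts together have norm at most $4\tau\le4d(u,v)$.

At level $j$, the flow of $u$ has norm at most $2\Delta_j+2\Delta_{j+1}=6\Delta_j$. It exceeds the flow of $v$ entrywise by at most a fraction $4h\,d(u,v)/\Delta_j$ of itself. The same holds with $u$ and $v$ exchanged. So level $j$ contributes at most $48h\,d(u,v)$.

In the same way, the final parts contribute at most $8h\,d(u,v)$, since $\Delta_{j^*}\ge1$ and $d\le2$. Adding the contributions proves the bound. All entries of $\mathrm{Rt}$ are given by the explicit rational formulas above, so the computation is shallow. ∎
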